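\documentclass[10pt, letterpaper, twocolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}

\title{One codebook for implicit and explicit communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Grover and Sahai studied the Gaussian vector version of Witsenhausen's counterexample with a noiseless, rate-limited channel between the two controllers. They showed that, as the vector length tends to infinity, binning strategies come within a factor of $64$ of an explicit lower bound, for all problem parameters and all rates. Their numerical evaluation indicated a factor below $8$.

We give a short, self-contained proof of this asymptotic theorem, with the factor $13/2$. A single Poisson codebook, used in two ways, replaces the five strategies of the original proof. One application of the Cauchy--Schwarz inequality replaces its case analysis.
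\end{abstract}

\section{Introduction}

A controller that wants to inform another can send a message, or it can move the state to a place where the state is easy to recognize. Witsenhausen's counterexample~\cite{Wit} isolates the second, \textit{implicit}, option. For that problem and its vector versions, quantization and linear strategies together are optimal up to a constant factor~\cite{GSvector,GPS}.

What happens when both options are available? Shoarinejad \textit{et al.}~\cite{Sho} and Martins~\cite{Mar} studied the counterexample with a Gaussian external channel attached. Grover and Sahai~\cite{GS} proposed to quantize the state and send only a bin index, leaving the plant to supply the coarse information. Their main result~\cite[Theorem 1]{GS} concerns a noiseless external channel of fixed rate, in the limit of infinite vector length. It places the cost of binning within a factor of $64$ of a lower bound.

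Their proof, of which we know no later simplification, uses five strategies: binned quantization, an analog of zero-forcing, and three analogs of zero-input for different parameter ranges. It compares these with the lower bound in four cases, according to the initial variance and the optimizing power. For the passage from small error probability to small mean-square error, it refers to~\cite{GSvector}.

Are all these regimes needed? It turns out that one number $D$, the Wyner--Ziv distortion~\cite{WZ,Wyner} of the uncontrolled state, sets the scale of the cost in all of them. We scatter codewords over the whole space, at the density that gives quantization error $D$. The controllers can then spend at most $2D$ either in input power or in final error, whichever is cheaper. Both controllers simply pick a nearest codeword, so there are no typical sets, boundary effects or encoding failures. No source-coding or channel-coding theorem is invoked.

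The ingredients have a history. The use of binning and the argument for the lower bound are from~\cite{GS}. Anantharam and Baccelli~\cite{AB} used stationary Poisson codebooks for channel coding, and the nearest-neighbor analysis of random quantizers goes back to Zador~\cite{Zador}. The closest technique is the Poisson matching lemma of Li and Anantharam~\cite{LA}, which merges covering and packing into one step and gives a short proof of the Wyner--Ziv theorem. Our Lemma~\ref{lem:code} is an elementary Euclidean relative of it that also controls the mean-square error. Scaling before quantizing and before decoding is familiar from~\cite{Costa,ZSE}. At zero external rate, our first strategy is a form of the combined linear and dirty-paper strategy of~\cite{GSvector,GWS}. Our contribution is to make one codebook serve for all parameters, and to compare its cost directly with the lower bound.

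Section~\ref{sec:problem} states the problem, and Section~\ref{sec:code} analyzes the codebook. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:end} discusses its scope.

\section{Notation and problem statement}
\label{sec:problem}

Vectors lie in $\mathbb{R}^m$, and distances are measured in the normalized norm $|x|=\|x\|/\sqrt m$. Logarithms are to base $2$, and $x^+=\max\{x,0\}$. Fix $k>0$, $\sigma_0>0$ and a rate $R_{ex}\geq0$.

The initial state $X_0\sim\mathcal N(0,\sigma_0^2I)$ and the noise $Z\sim\mathcal N(0,I)$ are independent. The first controller sees $X_0$. It chooses an input $U_1$ and a message $W$ that takes one of $M=\lfloor2^{mR_{ex}}\rfloor$ values. The second controller sees $(Y,W)$ and chooses an input $U_2$, where
\[
X_1=X_0+U_1,\quad Y=X_1+Z,\quad X_2=X_1-U_2.
\]
Let $\overline{\mathcal J}_m$ be the infimum of the cost
\[
k^2\,\E|U_1|^2+\E|X_2|^2
\]
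over deterministic measurable strategies.

We abbreviate
\[
\delta=2^{-2R_{ex}},\qquad v=\frac{\sigma_0^2}{1+\sigma_0^2},\qquad D=\delta v.
\]
Thus $0<D\leq v<\sigma_0^2$. Since $(1-v)\sigma_0^2=v$, we also have
\begin{equation}\label{eq:v}
(1-v)^2\sigma_0^2+v^2=v.
\end{equation}

\section{A Poisson codebook}
\label{sec:code}

\subsection{Codewords and bins}

The codewords are the points of a homogeneous Poisson process~\cite{Kingman} in $\mathbb R^m$. Its intensity is chosen so that
\begin{equation}\label{eq:density}
\E[\text{codewords in a ball of radius }r]=(r^2/D)^{m/2}.
\end{equation}
Each codeword is placed, independently and uniformly, in one of $M$ bins. The whole construction is independent of $(X_0,Z)$.

Almost surely the codebook is locally finite and no bin is empty, so nearest codewords exist. Ties are broken lexicographically. In the analysis of this codebook, expectations include the average over codebooks. For each $m$, some fixed codebook has total cost at most the average, so the resulting bounds hold for deterministic strategies.

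Given a scaling factor $\beta$, the first controller finds the codeword $Q$ nearest to $\beta X_0$ and sends its bin index as $W$. We define the quantization error $\Delta$ by
\[
Q=\beta X_0+\Delta .
\]
The second controller forms a guess of $Q$, which will be a multiple of $Y$. It decodes to the codeword $\widehat Q$ in bin $W$ that is nearest to the guess.

\subsection{How good must the guess be?}

The following lemma says that $\Delta$ behaves like independent noise of power $D$, and that a guess with error power below $v$ is good enough.

\begin{lemma}\label{lem:code}
Fix real numbers $\beta,a,b,c$ not depending on $m$, and put
\[
N=aX_0+bZ+c\Delta,\qquad \rho=a^2\sigma_0^2+b^2+c^2D.
\]
The following hold as $m\to\infty$.
\begin{itemize}
\item[(i)] $|N|^2\to\rho$ in $L^1$.
\item[(ii)] If the guess is $Q-N$ and $\rho<v$, then $\E|\widehat Q-Q|^2\to0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
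Condition on $(X_0,Z)$, and list the codewords $q_1=Q,q_2,\ldots$ by their distance from $\beta X_0$. By~\eqref{eq:density} and polar coordinates, the numbers
\[
T_i=\bigl(|q_i-\beta X_0|^2/D\bigr)^{m/2}
\]
are the arrival times of a unit-rate Poisson process on $[0,\infty)$. Each arrival carries an independent uniform direction and an independent uniform bin index.

(i) This description does not depend on $(X_0,Z)$, so $\Delta$ is independent of $(X_0,Z)$. Moreover $|\Delta|^2=DT_1^{2/m}$, where $T_1$ is exponential with mean $1$. Since $T_1^{2/m}\leq1+T_1$ for $m\geq2$, dominated convergence gives $|\Delta|^2\to D$ in $L^1$.

The vector $G=aX_0+bZ$ is white Gaussian with variance $g=a^2\sigma_0^2+b^2$, and
\[
|N|^2=|G|^2+2c\,\langle G,\Delta\rangle/m+c^2|\Delta|^2 .
\]
Here $|G|^2$ has mean $g$ and variance $2g^2/m$. By independence, $\langle G,\Delta\rangle/m$ has second moment $g\,\E|\Delta|^2/m\to0$. This proves (i).

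(ii) Condition also on $(Q,W)$, which fixes $N$ and the guess. The arrival process is memoryless. Hence the other codewords form a Poisson process of the original intensity outside the ball of radius $|\Delta|$ about $\beta X_0$, still with independent uniform bin indices.

If $\widehat Q\neq Q$, one of these codewords lies in bin $W$ and within distance $|N|$ of the guess. The probability of this is at most the expected number of such codewords. Using~\eqref{eq:density} and $M\geq\frac12\delta^{-m/2}$,
\begin{align*}
\Pr(\widehat Q\neq Q\mid X_0,Z,Q,W)
&\leq\frac1M\bigl(|N|^2/D\bigr)^{m/2}\\
&\leq2\bigl(|N|^2/v\bigr)^{m/2}.
\end{align*}
By (i) and $\rho<v$, the last expression tends to $0$ in probability. The left side is at most $1$, so $\Pr(\widehat Q\neq Q)\to0$.

Finally, $Q$ is itself in bin $W$, so $\widehat Q$ is within $|N|$ of the guess. Thus $|\widehat Q-Q|\leq2|N|$ always, and
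\[
\E|\widehat Q-Q|^2\leq4\rho\Pr(\widehat Q\neq Q)+4\,\E\bigl(|N|^2-\rho\bigr)^+.
\]
Both terms tend to $0$.
\end{IEEEproof}

\section{The asymptotic problem}
\label{sec:main}

We can now prove~\cite[Theorem 1]{GS}, with $13/2$ in place of $64$.

\begin{theorem}\label{thm:main}
For the problem of Section~\ref{sec:problem}, with any $k,\sigma_0>0$ and $R_{ex}\geq0$, define
\begin{align*}
\kappa(P)&=\frac{\sigma_0^2\,2^{-2R_{ex}}}{(\sigma_0+\sqrt P)^2+1},\\
L&=\inf_{P\geq0}\Bigl\{k^2P+\Bigl(\bigl(\sqrt{\kappa(P)}-\sqrt P\bigr)^+\Bigr)^2\Bigr\}.
\end{align*}
Then $\overline{\mathcal J}_m\geq L$ for every $m$, and
\begin{equation}\label{eq:main}
\limsup_{m\to\infty}\overline{\mathcal J}_m\;\leq\;2\min\{k^2,1\}\,D\;\leq\;\frac{13}{2}\,L.
\end{equation}
Binning-based quantization strategies meet this upper bound.
\end{theorem}

\begin{IEEEproof}
\textit{Lower bound.}
Take any strategy of finite cost, and let $P=\E|U_1|^2$ and $d=\E|X_0-U_2|^2$. Minkowski's inequality and the independence of $Z$ and $X_1$ give $\E|Y|^2\leq(\sigma_0+\sqrt P)^2+1$. We use the Gaussian maximum-entropy bound $h(A)\leq\frac m2\log(2\pi e\,\E|A|^2)$ and the fact that conditioning does not increase entropy~\cite{CT}:
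\begin{align*}
\frac m2\log\frac{\sigma_0^2}{d}
&\leq h(X_0)-h(X_0-U_2\mid Y,W)\\
&=I(X_0;Y,W)\\
&\leq H(W)+h(Y)-h(Z)\\
&\leq mR_{ex}+\frac m2\log\bigl((\sigma_0+\sqrt P)^2+1\bigr).
\end{align*}
Thus $d\geq\kappa(P)$. Since $X_0-U_2=X_2-U_1$, Minkowski's inequality gives $(\E|X_2|^2)^{1/2}\geq\sqrt{\kappa(P)}-\sqrt P$. The cost is therefore at least $L$.

\medskip\noindent\textit{Upper bound.}
We use the codebook of Section~\ref{sec:code} in two ways. Each is valid for all parameter values.

\smallskip\noindent\textbf{Forcing the state to the codeword.}
Take $\beta=1-D/\sigma_0^2$, the guess $vY$, and the inputs
\[
U_1=Q-X_0,\qquad U_2=\widehat Q.
\]
Now $Y=Q+Z$, so the error of the guess is
\[
N=Q-vY=(1-v)(\beta X_0+\Delta)-vZ.
\]
Since $0<\beta<1$, we have $\beta^2\sigma_0^2+D<\beta\sigma_0^2+D=\sigma_0^2$. Hence, by~\eqref{eq:v},
\[
\rho=(1-v)^2(\beta^2\sigma_0^2+D)+v^2<v.
\]
Lemma~\ref{lem:code}(ii) gives $\E|X_2|^2=\E|Q-\widehat Q|^2\to0$. Applying Lemma~\ref{lem:code}(i) to $U_1=\Delta-(D/\sigma_0^2)X_0$, the cost tends to
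\[
k^2\bigl(D+D^2/\sigma_0^2\bigr)\leq2k^2D.
\]

\smallskip\noindent\textbf{Leaving the state alone.}
Take $\beta=1-\delta$, the guess $\beta vY$, and the inputs
\[
U_1=0,\qquad U_2=\widehat Q+\delta vY.
\]
Now $Y=X_0+Z$. By~\eqref{eq:v}, the vector $S=X_0-vY=(1-v)X_0-vZ$ has variance $v$ in each coordinate. The error of the guess is $N=\beta S+\Delta$. If $R_{ex}>0$, then $0<\beta<1$ and
\[
\rho=\beta^2v+D<\beta v+D=v,
\]
so $\E|\widehat Q-Q|^2\to0$ by Lemma~\ref{lem:code}(ii). (If $R_{ex}=0$, then $\beta=0$ and $M=1$, so $\widehat Q$ and $Q$ are both the codeword nearest the origin.) Since
\[
X_2=(\delta S-\Delta)+(Q-\widehat Q),
\]
Lemma~\ref{lem:code}(i) shows that the cost tends to $\delta^2v+D\leq2D$.

The better of the two strategies gives the first inequality in~\eqref{eq:main}.

\medskip\noindent\textit{Bounded ratio.}
Fix $P\geq0$, and put
\[
t=\sqrt P,\quad u=\bigl(\sqrt{\kappa(P)}-t\bigr)^+,\quad s=\sqrt{1+\sigma_0^2}.
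\]
We have $(\sigma_0+t)^2+1\leq(s+t)^2$ and $\sqrt D/s\leq\sigma_0/(1+\sigma_0^2)\leq\frac12$. Therefore
\[
\sqrt{\kappa(P)}\geq\frac{s\sqrt D}{s+t}\geq\sqrt D-\frac{t\sqrt D}{s}\geq\sqrt D-\frac t2.
\]
It follows that $\sqrt D\leq\frac32t+u$, and the Cauchy--Schwarz inequality gives $D\leq\frac{13}4(t^2+u^2)$. Hence
\[
2\min\{k^2,1\}\,D\leq\frac{13}2\,\bigl(k^2t^2+u^2\bigr).
\]
Taking the infimum over $P$ gives the second inequality in~\eqref{eq:main}.
\end{IEEEproof}

\section{Discussions and conclusions}
\label{sec:end}

Since $13/2<8$, Theorem~\ref{thm:main} also proves the factor that was found numerically in~\cite{GS}. It further shows that the asymptotic cost lies between $4/13$ and $2$ times
\[
\min\{k^2,1\}\,\frac{\sigma_0^2}{1+\sigma_0^2}\,2^{-2R_{ex}}.
\]
To this accuracy, the decision whether to act on the state depends only on whether $k<1$. We have not tried to optimize the constant. For $R_{ex}=0$, a tighter lower bound and numerically smaller ratios are known~\cite{GWS}.

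Two technical points become easy with this codebook. First, the unchosen codewords of a random code are not independent of the channel output, a difficulty emphasized in~\cite{GWS}. Here the encoder's choice reveals only that one ball holds no other codeword, which can only help the decoder. Second, rare decoding errors could be expensive under a quadratic cost. The bound $|\widehat Q-Q|\leq2|N|$ rules this out.

The upper bound uses the concentration of $|N|^2$, and so requires $m\to\infty$. It does not address the question, left open in~\cite{GS}, of approximate optimality uniformly in $R_{ex}$ for the scalar problem.

\end{document}
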